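# Universal Nearest Neighbor Weights for Rate-optimal Meta Learning of the Bayes Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted nearest neighbor (WNN) estimators can learn bounds on the Bayes error at the parametric rate. However, their weights are tuned to a known dimension, and their analysis needs smooth densities and boundary conditions. We construct one explicit array of weights, depending only on the sample size $n$, that estimates the Bayes error itself with mean squared error (MSE) $O(1/n)$, for any number of classes. The guarantee holds for each distribution in a piecewise analytic class that allows jumps, corners, vanishing densities, degenerate decision boundaries, ties between classes, and crossing manifolds of different unknown dimensions. The estimator sees only labels listed in order of distance, yet it differs by $o(n^{-1/2})$ from the empirical error of the unknown Bayes classifier. It is therefore asymptotically normal, and it is efficient whenever the Bayes classifier is unique. The same weights estimate the Henze-Penrose (HP) divergence with MSE $O(1/n)$. The main step is a complete asymptotic expansion of the nearest neighbor risk for singular distributions.

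## 1. Introduction

The Bayes error is the smallest error probability attainable by a classifier. Meta learning asks for an estimate of this number that does not pass through learning a good classifier. Without assumptions, every estimator converges arbitrarily slowly for some distribution [1]. Finite smoothness is of limited help: the closely related $L_1$ norm of a signal has no root-$n$ estimator over a Hölder ball [2]. Much of the literature therefore estimates smooth bounds on the Bayes error, such as the limiting nearest neighbor error [3] or, equivalently, the HP divergence [4].

Nearest neighbor statistics have small variance but large bias, and the usual remedy is extrapolation. Fukunaga and Hummels [5] computed the leading bias term. Snapp and Venkatesh [6] expanded the risk of the $k$-nearest neighbor ($k$-NN) rule in powers of $n^{-1/d}$, for fixed $k$ and smooth densities on $\mathbb R^d$ satisfying boundary conditions. Snapp and Xu [7] fitted such expansions to data. Sricharan, Wei and Hero [8] cancelled bias terms by ensemble weights. Noshad and Hero [9] placed such weights on the $k$-NN graph and obtained MSE $O(1/n)$ for the HP divergence. They assume that $d$ is known and that the densities are bounded below, with $d$ derivatives that vanish at the boundary. Berrett and Samworth [10] proved efficiency of weighted estimators for smooth divergences between smooth densities.

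For the Bayes error itself, Noshad, Xu and Hero [11] state a parametric rate for an ensemble of $\varepsilon$-ball estimators. They too assume known $d$, densities bounded below, and $d$ derivatives. Root-$n$ inference on an optimal value is also possible when a sufficiently accurate decision rule can be learned first [12]. That is the step meta learning is meant to avoid.

Weights that cancel only the powers $n^{-i/d}$ are fragile. Section 3 shows that, for very simple distributions, the leading bias exponent can be any rational number in $(0,1/2)$, and that logarithms occur too.

In this paper we show that, on a large class of singular distributions, rational powers and logarithms are all that can occur. We expand the nearest neighbor risk in the training size, with polynomial control in $k$, and then expand its limit in $k$. The possible terms form a countable list that does not depend on the distribution, so one sequence of weights eventually cancels each of them. These weights are unbounded. However, all the statistics they combine share the same leading fluctuation, so the asymptotic variance does not increase. To our knowledge, this gives the first nearest neighbor estimator of the Bayes error that is proved to be root-$n$ efficient.

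Obtaining expansions from resolution of singularities and the Mellin transform is a classical method [13], which Watanabe [14] brought to parametric learning. Here the role of the phase is played by the mass of a ball, which is not analytic. We handle it with the integration theory of Comte, Lion and Rolin [15] and Cluckers and Miller [16, 17], and with differential operators of the kind used by Melrose [18]. Our base statistics are versions of bagged nearest neighbors [19] and leave-$p$-out cross-validation [20].

## 2. Main Results

We observe $n$ i.i.d. copies of $(X,Y)\sim P$ on $\mathbb R^d\times\{1,\dots,L\}$. Let $\eta_y(x)=\Pr(Y=y\mid X=x)$. The Bayes error is
$$R^*=1-\mathbb E\max_y\eta_y(X).$$
Let $g^*(x)$ be the uniform distribution on the labels that maximize $\eta_y(x)$. The loss of the Bayes classifier is $\ell^*(x,y)=1-g^*_y(x)$, and its empirical error is
$$R_n^*=\frac1n\sum_{i=1}^n\ell^*(X_i,Y_i).$$
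This is an unbiased estimate of $R^*$, but only an oracle can compute it. All proofs are in Section 5.

**Assumptions:** Throughout, *subanalytic* means globally subanalytic [21]. These are the sets obtained from semialgebraic sets and from graphs of analytic functions restricted to compact cubes, using products, finite unions, complements and projections. A function is subanalytic if its graph is. It need not be continuous.

**Definition.** The distribution $P$ is *tame* if the following hold.

- **(T1)** $X$ has the law of $G(U)$, where $G$ is subanalytic and $U$ is uniform on a subanalytic set of finite positive volume in some Euclidean space.
- **(T2)** The posterior $\eta$ has a subanalytic version.
- **(T3)** There is a subanalytic function $\omega$ such that $\Pr(\|X-x\|\le r)\asymp\omega(x,r)$, uniformly over $r\ge0$ and $x$ in the support of $X$.

Here $\asymp$ means equality up to constant factors. Section 3 gives concrete families. Constants $C<\infty$ and $c>0$ may depend on $P$ and may change from line to line.

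### 2.1 $k$-NN Estimator

Give each point an independent mark $\zeta$, uniform on $[0,1]$. A query $(x,\zeta)$ orders the other points lexicographically by $(\|x'-x\|,|\zeta'-\zeta|)$. The marks serve only to break ties.

**Definition.** The *$k$-vote rule* scans the training points in this order and outputs the first label to appear $k$ times. If there is no such label, it makes an error. Let $R_k(m)$ be its error probability when the training size is Poisson with mean $m$.

For two classes this is majority vote among $2k-1$ neighbors.

**Theorem 2.1.** *Let $P$ be tame. There are integers $q,b_0$ for which the following hold, with $a$ ranging over $q^{-1}\mathbb Z$.*

*(a) The limit $R_k(\infty)$ exists. For every $A\ge1$ there is an integer $B$ such that, uniformly over $k\ge1$ and $m\ge2$,*
$$R_k(m)=R_k(\infty)+\sum_{0<a\le A}\sum_{b=0}^{B}c_{ab}(k)\,\frac{\log^b m}{m^a}+O\!\left(\frac{k^B}{m^A}\right).$$

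*(b) There is $C$ such that, for all integers $J,k\ge1$,*
$$\Big|R_k(\infty)-R^*-\sum_{0<a\le J}\sum_{b=0}^{b_0}c'_{ab}\,\frac{\log^b k}{k^a}\Big|\le \frac{e^{CJ^2}}{k^{J}}.$$

**Definition.** For each $i$, retain each of the other $n-1$ points independently with probability $p$, and classify $X_i$ by the $k$-vote rule on the retained points. Let $\widehat E(p,k)$ be the probability of an error given the data, averaged over $i$.

No simulation is needed. Let $Y_{ij}$ be the label of the $j$th neighbor of point $i$, and let $n_{ijy}$ count the label $y$ among its first $j-1$ neighbors. Then
$$\widehat E(p,k)=1-\frac pn\sum_{i}\sum_{j:\,Y_{ij}=Y_i}\Pr\big(\mathrm{Bin}(n_{ijY_i},p)=k-1\big)\prod_{y\ne Y_i}\Pr\big(\mathrm{Bin}(n_{ijy},p)<k\big).\tag{1}$$

**Theorem 2.2.** *Let $P$ be tame and put $m=(n-1)p$. There are $B,C,c$ such that, whenever $p\le1/4$, $k\ge2\log n$ and $m\ge4Lk$,*
$$|\mathbb E\widehat E(p,k)-R_k(m)|\le\frac{Ck}n,\qquad \mathbb V\big[\widehat E(p,k)-R_n^*\big]\le\frac Cn\big(k^{-c}+k^Bm^{-c}+p\big).$$

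### 2.2 WNN Estimator

Fix any integers $J=J_n\to\infty$ with $J\le(\log n)^{1/8}$, and put $D=J^4$.

**Definition.** Define the weights $w_0,\dots,w_D$ by
$$\sum_{j=0}^Dw_j\lambda^j=\prod_{s=1}^{J}\prod_{r=1}^{J^2}\left(\frac{2^{r/s}-\lambda}{2^{r/s}-1}\right)^{J}.\tag{2}$$
Put $p_i=2^{-i}n^{-1/J}$ and $k_j=2^{D-j}\lceil n^{1/J}\rceil$. The *universal WNN estimator* of the Bayes error is
$$\widehat R=\sum_{i=0}^D\sum_{j=0}^Dw_iw_j\,\widehat E(p_i,k_j).\tag{3}$$

**Theorem 2.3.** *For every dimension, every number of classes and every tame $P$,*
$$|\mathbb E\widehat R-R^*|\le n^{-1+o(1)},\qquad \mathbb E(\widehat R-R_n^*)^2=o(1/n).$$
*Consequently, with $\sigma^2=\mathbb V[\ell^*(X,Y)]\le R^*(1-R^*)$,*
$$n\,\mathbb E(\widehat R-R^*)^2\to\sigma^2,\qquad \sqrt n(\widehat R-R^*)\Rightarrow\mathcal N(0,\sigma^2).$$
*If the maximizer of $\eta_y(X)$ is almost surely unique, then $\sigma^2=R^*(1-R^*)$, and no regular estimator in the model of tame distributions has smaller asymptotic variance.*

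> **Algorithm 1: Universal WNN estimator of the Bayes error**
>
> **Input:** the labeled sample.
> 1. For each point, list the labels of the other points in order of distance.
> 2. Compute $w_0,\dots,w_D$ from (2).
> 3. For $0\le i,j\le D$, compute $\widehat E(p_i,k_j)$ from (1).
>
> **Output:** the sum (3).

The algorithm uses $O(dn^2)+Ln^{2+o(1)}$ arithmetic operations. When $R^*>0$, the ordinary binomial confidence interval centered at $\widehat R$ is asymptotically valid.

Taking $k=1$ gives a weighted count of dichotomous edges, as in [9]. Let $e_j$ be the fraction of points whose $j$th neighbor has a different label. Then
$$\widehat R_1:=\sum_{i=0}^Dw_i\widehat E(p_i,1)=1-\sum_{j=1}^{n-1}W(j)(1-e_j),\qquad W(j)=\sum_{i=0}^Dw_ip_i(1-p_i)^{j-1}.$$

**Theorem 2.4.** *For every tame $P$, the statistic $\widehat R_1$ estimates $R_1(\infty)=1-\mathbb E\sum_y\eta_y(X)^2$ with MSE $O(1/n)$.*

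For two classes with priors $\pi_1,\pi_2>0$, the HP divergence is $1-R_1(\infty)/(2\pi_1\pi_2)$. Substituting $\widehat R_1$ and the empirical priors, and clipping to $[0,1]$, estimates it with MSE $O(1/n)$.

**Remark.** These are asymptotic results for each fixed $P$. They are not uniform over the tame class, and the weights (2) are not optimized for moderate $n$. The assumptions are not comparable with finite Hölder smoothness, and they exclude untruncated Gaussians. We do not claim that methods which fit a classifier cannot reach the same rate.

## 3. Examples

Call a distribution a *patch* if it is the law of $\varphi(T)$, where:

- $T$ takes values in a compact convex subanalytic set $Q\subset\mathbb R^e$ with nonempty interior, for some $e\ge0$;
- $T$ has a subanalytic density comparable on $Q$ to $|f|^a$, with $f$ a nonzero polynomial and $a\ge0$ rational;
- $\varphi$ is an analytic embedding of a neighborhood of $Q$ into $\mathbb R^d$.

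**Proposition 3.1.** *$P$ is tame in each of the following cases.*

*(i) The class densities are subanalytic, and the density of $X$ is bounded above and below on a bounded Lipschitz domain and vanishes outside it.*

*(ii) The law of $X$ is a finite mixture of patches, and $\eta$ is subanalytic.*

*(iii) Every class-conditional law is a finite mixture of patches.*

The patches may have different dimensions and may cross or touch in any way. Patches include atoms, uniform laws on convex polytopes, and Dirichlet laws with rational parameters at least one. They also include Gaussians truncated to a box, as used in the simulations of [9].

The next example shows why (2) contains all rational exponents. Let $X$ be uniform on the unit sphere of dimension $e\ge2$. Take two classes with $\eta_1(x)=|x_1|^\theta$, where $\theta\in(0,1/2)$ is rational. This distribution is tame by (ii).

A neighbor $X'$ of $X$ is again uniform. Hence the edge between them is dichotomous with probability
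$$R_1(\infty)+\mathbb E\big(\eta_1(X)-\eta_1(X')\big)^2 .$$
Condition on $\|X-X'\|=h$ and substitute $x_1=hs$. The rescaled integrand is bounded by $C\min(1,|s|^{2\theta-2})$, so the last term is asymptotic to a positive multiple of $h^{1+2\theta}$. For the $j$th neighbor, with $1\ll j\ll n$, the bias is therefore asymptotic to $c(j/n)^a$, where $a=(1+2\theta)/e$. Every rational $a\in(0,1/2)$ arises in this way. At $\theta=1/2$ the order is $h^2\log(1/h)$, so logarithms occur as well.

Now take any fixed weights $W(l)$ that sum to one, placed at ranks $\lfloor l\sqrt n\rfloor$ as in [9]. Their bias in this example is
$$\Big(c\sum_lW(l)\,l^a+o(1)\Big)n^{-a/2}.$$
The sum vanishes for only finitely many $a$. So even when $e$ is known, such weights miss the parametric rate for all but finitely many $\theta$.

## 4. Conclusion

For tame distributions, singularities enter the nearest neighbor risk only through rational powers and logarithms. One sequence of weights removes these terms and estimates the Bayes error as accurately, to first order, as testing the Bayes classifier on the sample. It remains open whether (T3) can be removed, and whether data-driven weights can give useful finite-sample guarantees.

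## 5. Proofs

Subanalytic functions are closed under composition, and under suprema and one-sided limits in some of the variables when these are finite [21]. A *constructible* function is a finite sum of products of subanalytic functions and logarithms of positive subanalytic functions. We use three published facts.

**(F1) Integration** [15, 16]. If $f(x,u)$ is constructible and integrable in $u$ for every $x$, then $\int f(x,u)\,du$ is constructible.

**(F2) Puiseux expansion** [21]. A subanalytic function of one variable equals, near $0^+$, a convergent Laurent series in some $u^{1/q}$ with finitely many negative powers. Hence a constructible function is, near $0^+$, a polynomial in $\log u$ with such series as coefficients.

**(F3) Rectilinearization** ([17, Theorem 1.5] with no parameters, followed by a power substitution). Let finitely many subanalytic functions on a subanalytic set be given. Up to a null set, the set is a finite disjoint union of images, under analytic diffeomorphisms, of charts $O\times(0,1)^l$ with $O$ bounded and open. In the coordinates $(o,t)$ of a chart, the Jacobian and each given function is either zero or of the form $\pm t^\alpha u(o,t)$. Here $\alpha\in\mathbb Z^l$, and $u$ is positive and analytic near the closure of the chart.

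We also use an elementary observation, which holds because the functions $m^{-a}\log^bm$ have distinct orders of growth.

**(E)** Suppose a bounded function equals a finite combination of terms $m^{-a}\log^bm$, with integers $b\ge0$, plus $o(1)$. Then all nonconstant terms with $a\le0$ have coefficient zero, and the function converges to the constant term.

From now on $P$ also denotes the law of the marked point $Z=(X,Y,\zeta)$. Write $z'\prec_vz$ if $z'$ precedes $z$ in the order of the query $v$, and put
$$V_y(v,z)=\Pr(Z\prec_vz,\ Y=y),\qquad V=\sum_yV_y .$$
For each $v$, the variable $V(v,Z)$ is uniform on $[0,1]$.

By (T1) and (T2), $Z$ is a subanalytic function of a uniform latent point, with two extra coordinates generating the label and the mark. We regard integrals against $P$ as integrals over these latent variables. Each $V_y$ is then constructible, by (F1).

Moreover, $V$ is comparable to a subanalytic function. Let $x$ be the location of $v$, let $r$ be its distance to $z$, and let $s$ be the probability that a fresh mark is closer to the mark of $v$ than the mark of $z$ is. Then $V$ is $1-s$ times the mass of the open ball plus $s$ times the mass of the closed ball. With $\omega(x,0^-)=0$, (T3) gives
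$$V(v,z)\asymp(1-s)\,\omega(x,r^-)+s\,\omega(x,r).\tag{4}$$
We discard the null subanalytic sets on which $x$ is outside the support or the right side vanishes.

The first lemma is Stone's cone argument; see [22].

**Lemma 5.1.** *There is $\gamma=\gamma(d)\ge1$ such that $P\{v:V(v,z)\le s\}\le\gamma s$ for all $z$ and $s$. Also, almost surely each sample point is the first neighbor of at most $\gamma$ others.*

**Proof.** Partition the points whose location differs from that of $z$ into finitely many cones with apex at $z$ and angular diameter below $\pi/3$. Split the points at the same location into two further pieces, according to the side on which their mark lies. In these two pieces measure distance from $z$ by the mark. Let $\gamma$ be the number of pieces.

If $v,v'$ lie in one piece and $v'$ is no farther from $z$ than $v$, then $v'\prec_vz$, apart from a null set of marks. This proves the second claim. It also shows that, if $V(v,z)\le s$, the part of the piece no farther from $z$ than $v$ has mass at most $s$. These parts are nested, so their union has mass at most $s$. ∎

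For a Schwartz function $H$ on $\mathbb R^L$, put $\|H\|_B=\max_{|\beta|\le B}\sup_\lambda(1+|\lambda|)^B|\partial^\beta H(\lambda)|$. The next lemma is the main step.

**Lemma 5.2.** *Let $\Omega$ be subanalytic of finite volume, and let $\rho$ be a bounded subanalytic function on it. Let $\mathbf V=(V_1,\dots,V_L)$ have bounded nonnegative constructible components, whose sum is comparable to a positive subanalytic function. There is an integer $q$ with the following property. For every $A\ge1$ there are $B,C$ such that, for all Schwartz $H$ and $m\ge2$,*
$$\Big|\int_\Omega\rho\,H(m\mathbf V)-\sum_{a\in q^{-1}\mathbb Z,\ 0<a\le A}\ \sum_{b=0}^Bc_{ab}(H)\frac{\log^bm}{m^a}\Big|\le\frac{C\|H\|_B}{m^A},$$
*where $|c_{ab}(H)|\le C\|H\|_B$.*

**Proof.** Apply (F3) to $\rho$, to the comparison function, and to all subanalytic functions that appear in $\mathbf V$. It suffices to treat one chart on which $\rho\ne0$. There
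$$\mathbf V=t^\alpha h(o,t),\qquad c\le|h|\le C,\qquad \rho\cdot|\text{Jacobian}|=\pm u(o,t)\prod_i t_i^{\delta_i-1}.$$
Boundedness gives $\alpha_i\ge0$, and integrability gives $\delta_i\ge1$.

*Step 1: the form of $h$.* For some integer $N_0\ge0$, each component of $h$ is a finite sum
$$(t_1\cdots t_l)^{-N_0}\sum_\beta a_\beta(o,t)(\log t)^\beta,$$
with $a_\beta$ analytic near the closed chart. The monomials $(\log t)^\beta$ are linearly independent over the functions analytic at $t=0$. In one variable this follows by comparing orders of growth, and the general case follows by induction.

Fix $o$ and $i$, and expand the sum in the terms $t_i^j\log^bt_i$. Since $h$ is bounded, the coefficients vanish when $j<0$, and also when $j=0$ and $b>0$. By linear independence in the remaining variables, this vanishing holds separately for each $\beta$. Thus $a_\beta$ is divisible by $t_i^{N_0}$, and by $t_i^{N_0+1}$ if $\beta_i>0$.

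This holds for every $i$. By Taylor's formula, the quotients are smooth in $t\in[0,1]^l$, with derivatives bounded uniformly in $o$. Therefore, for some $b_1$, the function $h$ is a smooth function of the variables
$$\xi_{ib}=t_i\log^bt_i,\qquad 1\le i\le l,\quad 0\le b\le b_1 .$$
It is polynomial in those with $b\ge1$, so it is defined on a closed box containing $0$ and the range of $\xi$.

*Step 2: the Mellin transform.* For $\operatorname{Re}s>0$ and $h\ne0$, put $\widetilde H(s,h)=\int_0^\infty r^{s-1}H(rh)\,dr$. Let $I(m)$ be the integral over the chart. For small $\operatorname{Re}s=s_0>0$, Fubini's theorem gives
$$\int_0^\infty m^{s-1}I(m)\,dm=\int_O\int_{(0,1)^l}\Phi_s\prod_it_i^{\nu_i-1}\,dt\,do,\qquad \nu_i=\delta_i-s\alpha_i,\tag{5}$$
where $\Phi_s=\pm u\,\widetilde H(s,h)$. Multiply $\widetilde H$ by a smooth cutoff in $h$ that is supported in an annulus and equals one for $c\le|h|\le C$. Then $\Phi_s$ is a smooth function of $\xi$ on the whole box, and it is holomorphic in $s$.

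Two integrations by parts show that $s^2\widetilde H$ is the same transform applied to $(\lambda\cdot\nabla)^2H$. Hence, on the strip $s_0\le\operatorname{Re}s\le A+1$, the $\xi$-derivatives of $\Phi_s$ up to any fixed order are at most $C\|H\|_B|s|^{-2}$, for suitable $B$.

*Step 3: removing the singular terms.* Let $\vartheta_i=t_i\,\partial/\partial t_i$. For a large integer $N$, put
$$Q_i=\prod_{j=0}^{N-1}(\vartheta_i-j)^{Nb_1+1}.$$
Expand $\Phi_s$ in the variables $\xi_{i0},\dots,\xi_{ib_1}$ around zero, to total degree $N-1$. A term of degree $j$ is $t_i^j\log^bt_i$, with $b\le jb_1$, times a function independent of $t_i$. It is annihilated by $Q_i$.

The remainder is a sum of products of $N$ of these variables with smooth functions of $\xi$. Every $\vartheta_{i'}$ preserves this form, because $\vartheta_{i'}\xi_{i'b}=\xi_{i'b}+b\,\xi_{i',b-1}$. Also $|\xi_{ib}|\le Ct_i^{1/2}$. The operators commute, so for every fixed polynomial $T$ and every nonempty set $S$ of indices,
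$$\Big|T(\vartheta)\prod_{i\in S}Q_i\,\Phi_s\Big|\le\frac{C\|H\|_B}{|s|^2}\min_{i\in S}t_i^{N/2}\le\frac{C\|H\|_B}{|s|^2}\prod_{i\in S}t_i^{N/(2l)}.\tag{6}$$

*Step 4: continuation.* If $f$ and $\vartheta f$ are bounded and $\operatorname{Re}\nu>0$, then
$$\int_0^1t^{\nu-1}f\,dt=\frac1{\nu+j}\Big(f(1)-\int_0^1t^{\nu-1}(\vartheta-j)f\,dt\Big).$$
Apply this identity to (5), once for each factor of each $Q_i$. The result is a finite sum of terms, each divided by a product of factors $\nu_i+j$. In each term, the variables outside some set $S$ are set to $1$. The variables in $S$ are integrated against $\prod_{i\in S}t_i^{\nu_i-1}$, with an integrand of the form in (6).

For $N$ large, all these integrals are holomorphic on the strip. Thus (5) continues meromorphically. Its poles have bounded order and lie at points $s=(\delta_i+j)/\alpha_i$ with $\alpha_i>0$. These points belong to $q^{-1}\mathbb Z$, where $q$ is a common multiple of the nonzero $\alpha_i$ over all charts. Away from the poles, the continuation is $O(\|H\|_B|s|^{-2})$.

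Apply Mellin inversion, and move the contour from $\operatorname{Re}s=s_0$ to just beyond $\operatorname{Re}s=A$. The residues give the stated terms, and Cauchy's formula bounds their coefficients. The new contour gives the remainder. ∎

When $H$ is specified on the nonnegative orthant, we multiply it in each coordinate by a fixed smooth cutoff that is $1$ on $[0,\infty)$ and $0$ on $(-\infty,-1]$. This does not change the integrals.

### Proof of Theorem 2.1

**Part (a).** Put $f_j(\lambda)=e^{-\lambda}\lambda^j/j!$ and $F_k=\sum_{j<k}f_j$. The rule is correct exactly when the $k$th point carrying the query's label exists and is preceded by fewer than $k$ points of each other label. The Mecke formula [23] gives
$$1-R_k(m)=m\sum_y\iint\mathbf 1\{y_v=y_z=y\}\,f_{k-1}(mV_y)\prod_{y'\ne y}F_k(mV_{y'})\,P(dv)P(dz).$$
We have $f_j'=f_{j-1}-f_j$ and $F_k'=-f_{k-1}$. Also $F_k(\lambda)\le\min(1,2^ke^{-\lambda/2})$ for $\lambda\ge0$, and $\sum_j|f_j(\lambda)|\le e^{2|\lambda|}$ for $\lambda<0$. Hence the functions $H$ in this formula satisfy $\|H\|_B\le Ck^B$.

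By (4), Lemma 5.2 applies, and we use it with $A+1$ in place of $A$. Since $R_k(m)$ is bounded, (E) removes the nonconstant terms that do not decay. This proves (a).

**The limit.** Put $K=Lk$. The first $K$ labels determine the decision. Let $g_k(x)$ be the law of the decision when the labels are i.i.d. with law $\eta(x)$. Let $\varepsilon(v)$ be the total variation distance between $g_k(x_v)$ and the law of the actual decision at $v$. Coupling the labels one at a time gives
$$\int\varepsilon\,dP\le F_K(m)+\iint\|\eta(x_v)-\eta(x_z)\|_1\;mF_K(mV(v,z))\,P(dv)P(dz).$$
The first term is at most $K/m$. The second is the expected sum of $\|\eta(X)-\eta(X')\|_1$ over the first $K$ neighbors $X'$ of $X$.

For fixed $K$, the second term tends to zero. This is clear if $\eta$ is replaced by a bounded continuous function. It then follows for $\eta$ by approximation in $L_1$, because both marginals of $mF_K(mV)\,dP\,dP$ are at most $\gamma KP$, by Lemma 5.1 and the uniformity of $V(v,Z)$. Lemma 5.2 with $A=2$, together with (E), now gives
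$$\int\varepsilon\,dP\le Ck^Bm^{-c}.\tag{7}$$
In particular, with $\Delta_y=\max_{y'}\eta_{y'}-\eta_y$,
$$R_k(\infty)-R^*=\mathbb E\sum_y\Delta_y(X)\,g_{k,y}(X).$$
Since $g_1=\eta$, this also gives the formula for $R_1(\infty)$ in Theorem 2.4.

Let the i.i.d. labels arrive at the times of a unit-rate Poisson process. Label $y$ arrives for the $k$th time at $\Gamma_y/\eta_y$, where the $\Gamma_y$ are independent Gamma$(k)$ variables. Comparing $y$ with a best label $y^*$, Chernoff's bound gives
$$g_{k,y}\le\left(\frac{4\eta_y\eta_{y^*}}{(\eta_y+\eta_{y^*})^2}\right)^k\le e^{-k\Delta_y^2}.$$
The function $u\mapsto\Pr(0<\Delta_y(X)\le u)$ is constructible and tends to zero at $0^+$. By (F2), it is at most $Cu^{c}$. By symmetry, $g_k$ gives equal mass to all best labels. Using also $\Delta^2e^{-k\Delta^2}\le k^{-1}e^{-k\Delta^2/2}$, we obtain
$$\mathbb E\|g_k(X)-g^*(X)\|_1\le Ck^{-c},\qquad \mathbb E\sum_y\Delta_y(X)^2g_{k,y}(X)\le Ck^{-1-c}.\tag{8}$$
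In particular $R_k(\infty)\to R^*$.

**Part (b).** For $\tau\in(0,\infty)^L$, let $\Theta(\tau)$ be the excess risk of the rule that outputs the smallest maximizer of $\eta_y(x)/\tau_y$. This function is constructible, and $R_k(\infty)-R^*=\mathbb E\,\Theta(\Gamma_1/k,\dots,\Gamma_L/k)$. The argument of $\Theta$ has density
$$\kappa_k^L\,\frac{e^{-kS(\tau)}}{\tau_1\cdots\tau_L},\qquad \kappa_k=\frac{k^ke^{-k}}{(k-1)!},\qquad S(\tau)=\sum_y(\tau_y-1-\log\tau_y).$$
The mass outside $[1/2,2]^L$ is $O(e^{-k/6})$. On that cube $S$ is subanalytic. Hence
$$\Xi(u)=\int_{[1/2,2]^L}\mathbf 1\{S(\tau)\le u\}\,\frac{\Theta(\tau)}{\tau_1\cdots\tau_L}\,d\tau$$
is bounded and constructible, and
$$R_k(\infty)-R^*=\kappa_k^L\cdot k\int_0^\infty e^{-ku}\,\Xi(u)\,du+O(e^{-k/6}).\tag{9}$$

We expand both factors to order $A=J+L$, tracking the dependence on $A$. By (F2), near zero $\Xi$ is a convergent sum of terms $u^a\log^bu$ with $a\in q^{-1}\mathbb Z$, $a\ge0$ and $b\le b_0$. The coefficients are at most $C^{a+1}$. Truncating at $a\le A$ leaves an error at most $C^A(u^A+u^{A+1})$ for all $u>0$. Also
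$$k\int_0^\infty e^{-ku}u^a\log^bu\,du=\partial_a^b\big(\Gamma(a+1)k^{-a}\big).$$
So the second factor in (9) has an expansion with coefficients at most $e^{CA^2}$ and remainder at most $e^{CA^2}k^{-A}$.

For the first factor, Stirling's series gives
$$\log\big(\kappa_k\sqrt{2\pi/k}\big)=S_A(1/k)+O\big((A+2)!\,k^{-A-1}\big).$$
Here $S_A$ is a polynomial of degree at most $A$ with no constant term, and its $j$th coefficient is at most $j!$ in absolute value. Thus $|S_A|\le1$ on the complex disc of radius $1/(2A)$. Cauchy's estimates for $e^{LS_A}$ give an expansion of $k^{-L/2}\kappa_k^L$ in powers of $1/k$, again with coefficients at most $e^{CA^2}$ and remainder at most $e^{CA^2}k^{-A}$. This argument covers $k\ge4A$. For smaller $k$ the remainder bound is trivial after enlarging $C$.

Multiply the two expansions, enlarging $q$ to be even and a multiple of its value in (a). The terms with exponent above $J$, the remainders, and $e^{-k/6}$ contribute at most $e^{CJ^2}k^{-J}$. The terms with $a\le0$ vanish by (E), since $R_k(\infty)\to R^*$. ∎

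### Proof of Theorem 2.2

Put $K=Lk$ and $B_v=\{z:V(v,z)\le4K/m\}$. The number of retained points in $B_v$ is $\mathrm{Bin}(n-1,4K/(n-1))$. Its total variation distance from Poisson$(4K)$ is at most $4K/(n-1)$ [24]. Given their number, the points have the same law in both models. They determine the decision if there are at least $K$ of them, and $F_K(4K)\le e^{-K}\le n^{-2}$. So at each query the laws of the decision in the two models differ by at most $Ck/n$. This proves the first claim.

For the variance, define
$$\phi_M(Z_0;Z_1,\dots,Z_M)=\mathbf 1\{\text{the rule trained on }Z_1,\dots,Z_M\text{ errs at }Z_0\}-\ell^*(Z_0).$$
Let $U[\phi_M]$ be its average over all queries in the sample and all $M$-subsets of the other points. With $b_M$ the $\mathrm{Bin}(n-1,p)$ probabilities,
$$\widehat E(p,k)-R_n^*=\sum_Mb_M\,U[\phi_M].$$
Write
$$\phi_M=\mathbb E[\phi_M\mid Z_0]+\bar\phi_M-\mathbb E\phi_M+\psi_M,\qquad \bar\phi_M=\mathbb E[\phi_M\mid Z_1,\dots,Z_M].$$
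We bound the variances of the three random parts separately. For the last two we use convexity of the variance. The values $M>2m$ have total probability at most $e^{-m/3}\le n^{-2}$, so they contribute $O(n^{-2})$ there.

*The query part.* This is the sample mean of $f=\sum_Mb_M\mathbb E[\phi_M\mid Z_0]$. We have $|f|\le1$ and
$$|f(v)|\le Ck/n+\varepsilon(v)+\|g_k(x_v)-g^*(x_v)\|_1 .$$
By (7) and (8), its variance is at most $C(k^{-c}+k^Bm^{-c})/n$.

*The interaction part.* The Hoeffding decomposition [25] has the form
$$\psi_M=\sum_{\emptyset\ne T\subset\{1,\dots,M\}}\psi^{(|T|)}(Z_0;Z_T),$$
where each term is centered in each of its arguments. Put $s_j=\mathbb E(\psi^{(j)})^2$, so that $\sum_j\binom Mjs_j\le1$. A random $M$-subset contains $j$ given points with probability $r_j=\binom Mj/\binom{n-1}j$. For $M\le2m$ we have $r_j\le(2p)^j$.

Group the terms of $U[\psi_M]$ by the set of sample points they involve. A set of size $j+1$ contributes $j+1$ terms, each with coefficient $r_j/n$. Different sets are orthogonal. Therefore
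$$\mathbb E\,U[\psi_M]^2\le\sum_{j\ge1}\binom n{j+1}\frac{(j+1)^2r_j^2s_j}{n^2}=\frac1n\sum_{j\ge1}(j+1)\,r_j\binom Mjs_j\le\frac{4p}n .$$

*The training part.* Here $U[\bar\phi_M]$ is an ordinary U-statistic, so its variance is at most $(M/n)\mathbb V[\bar\phi_M]$ [25]. Stirling's formula gives
$$\frac{b_M}{f_M(m)}=\frac{f_{n-1-M}\big((n-1)(1-p)\big)}{f_{n-1}(n-1)}\le C .$$
By the law of total variance, this part contributes at most $C(m/n)\mathbb V[\bar\phi]$. Here $\bar\phi$ is the conditional excess risk of the rule trained on a Poisson process of intensity $mP$.

We have $\bar\phi=\int A_v\,P(dv)$. The variable $A_v$ equals $\Delta_y(x_v)$ if the decision at $v$ is $y$, and equals $\max_y\eta_y(x_v)$ if there is no decision. Let $A_v'$ be computed from the points in $B_v$ alone. Replacing $A_v$ by $A'_v$ changes $\bar\phi$ by at most $1/n$ in $L_2$.

We now use a Poisson form of the variance drop argument [26]. The Fock space identity [23, Chapter 18] states that, for a square integrable functional $F$,
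$$\mathbb V[F]=\sum_{j\ge1}\frac{m^j}{j!}\int\big(\mathbb E\,\mathsf D^j_{z_1,\dots,z_j}F\big)^2\,dP^j,$$
where $\mathsf D^j$ is the iterated add-one-point difference. For $F=A'_v$, this difference vanishes unless $z_1\in B_v$. By Lemma 5.1, the set of such $v$ has mass at most $4\gamma K/m$. Applying Cauchy-Schwarz in $v$ to each term, and then (7) and (8), gives
$$\mathbb V\Big[\int A_v'\,P(dv)\Big]\le\frac{4\gamma K}m\int\mathbb V[A'_v]\,P(dv)\le\frac{Ck}m\big(k^{-1-c}+k^Bm^{-c}+n^{-2}\big).$$
Multiplying by $Cm/n$ and enlarging $B$ completes the proof. ∎

### Proof of Theorem 2.3

The polynomial (2) equals $1$ at $\lambda=1$. If $q\le J$, it has a zero of order at least $J$ at $2^a$ for each $a\in q^{-1}\mathbb Z\cap(0,J]$. For these $a$, all integers $0\le b<J$, and all $u>0$, it follows that
$$\sum_jw_j=1,\qquad\sum_jw_j\,(2^{-j}u)^{-a}\log^b(2^{-j}u)=0.\tag{10}$$
Since $(2^a+1)/(2^a-1)\le4J$ for $a\ge1/J$, we also have $\Lambda:=\sum_j|w_j|\le(4J)^D$.

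Put $\varkappa=n^{1/J}$. Then $\varkappa=n^{o(1)}$ and $\log\varkappa\ge(\log n)^{7/8}$. On the other hand $D\le(\log n)^{1/2}$, so $\Lambda$, $2^D$ and $e^{CJ^2}$ are all $\varkappa^{o(1)}$. Uniformly in $i$ and $j$,
$$k_j=\varkappa^{1+o(1)},\qquad p_i=\varkappa^{-1+o(1)},\qquad m_i:=(n-1)p_i=n^{1-o(1)} .$$
For large $n$, Theorem 2.2 applies to every pair $(p_i,k_j)$. Also $J$ eventually exceeds the integers $q,b_0,B$ of Theorem 2.1 with $A=1$.

By Theorem 2.2, Theorem 2.1(a) and (10),
$$\sum_iw_i\,\mathbb E\widehat E(p_i,k_j)=R_{k_j}(\infty)+O\big(\Lambda k_j^B/m_D+\Lambda k_j/n\big).$$
By Theorem 2.1(b) and (10), together with $k_j^J\ge n$,
$$\Big|\sum_jw_jR_{k_j}(\infty)-R^*\Big|\le\frac{\Lambda e^{CJ^2}}n .$$
So the bias of $\widehat R$ is at most $n^{-1+o(1)}$.

Since the weights sum to one,
$$\widehat R-R^*_n=\sum_{i,j}w_iw_j\big(\widehat E(p_i,k_j)-R_n^*\big).$$
Minkowski's inequality and Theorem 2.2 give
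$$n\,\mathbb V[\widehat R-R_n^*]\le C\Lambda^4\big(\varkappa^{-c}+n^{-c+o(1)}+\varkappa^{-1}\big)\to0 .$$
Thus $\mathbb E(\widehat R-R_n^*)^2=o(1/n)$. The limit statements follow because $R^*_n$ is an average of i.i.d. variables in $[0,1]$ with mean $R^*$.

Finally, suppose the maximizer is almost surely unique, so that $\ell^*\in\{0,1\}$. Let $s(x,y)$ be bounded and subanalytic with mean zero. For small $|\tau|$, the distribution $P_\tau=(1+\tau s)P$ is tame. Indeed, (T2) and (T3) are immediate, and (T1) follows by passing to the region under the graph of the new latent density. By dominated convergence,
$$R^*(P_\tau)=1-\mathbb E\max_y\eta_y(X)\big(1+\tau s(X,y)\big)=R^*+\tau\,\mathbb E[\ell^*s]+o(\tau).$$
These scores form a linear space containing the centered step functions, so they are dense in the mean-zero subspace of $L_2(P)$. Hence $\ell^*-R^*$ is the efficient influence function. The convolution theorem [27, Theorem 25.20] says that its variance is a lower bound for the asymptotic variance of every regular estimator. ∎

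### Proof of Theorem 2.4

Let $\chi(v,z)$ indicate that $v$ and $z$ have the same label. Then
$$1-\widehat E(p,1)=\frac pn\sum_{i\ne j}\chi(Z_i,Z_j)\prod_{l\ne i,j}\big(1-p\,\mathbf 1\{Z_l\prec_{Z_i}Z_j\}\big).\tag{11}$$
For $p\le1/4$, $s\in[0,1]$, $r\in\{2,3\}$ and large $n$,
$$|(1-ps)^{n-r}-e^{-ms}|\le Cn^{-1}e^{-ms/2}.\tag{12}$$
Hence $\mathbb E\widehat E(p,1)=R_1(m)+O(1/n)$. As in the preceding proof, the bias of $\widehat R_1$ is at most $n^{-1+o(1)}$.

The statistic $\widehat E(p,1)$ is a mixture over $M$ of U-statistics whose kernel is the leave-one-out 1-NN error on $M+1$ points. By Lemma 5.1 and the Efron-Stein inequality, this kernel has variance at most $C/(M+1)$. The Hoeffding terms of order at least two therefore have variance at most
$$\sum_Mb_M\Big(\frac{M+1}n\Big)^2\frac C{M+1}=\frac{C(m+1)}{n^2}.$$
After weighting, they contribute $O(\Lambda^2p_0/n)=o(1/n)$.

To find the first-order term, condition (11) on one sample point and apply (12) and Lemma 5.1. Up to $O(1/n)$, that term is the centered sample mean of
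$$\begin{aligned}I_m(z)={}&m\int\chi(z,z')e^{-mV(z,z')}P(dz')+m\int\chi(v,z)e^{-mV(v,z)}P(dv)\\&-m^2\iint\chi(v,z')\,\mathbf 1\{z\prec_vz'\}\,e^{-mV(v,z')}P(dv)P(dz').\end{aligned}$$
Lemma 5.1 gives $|I_m|\le1+2\gamma$. For almost every fixed $z$, Lemma 5.2 and (E) show that $I_m(z)$ converges. By dominated convergence, $\mathbb E(I_{2m}-I_m)^2\to0$.

This expectation is a finite sum of integrals over at most five points, multiplied by powers of $m$. By (4), Lemma 5.2 applies to each of them. So (E) gives $\mathbb E(I_{2m}-I_m)^2\le Cm^{-c}$, and hence
$$\Big\|\sum_iw_iI_{m_i}-I_{m_0}\Big\|_{L_2(P)}\le C\Lambda D\,m_D^{-c/2}\to0 .$$
The weighted first-order term therefore has variance $O(1/n)$. ∎

### Proof of Proposition 3.1

A subanalytic density is a marginal of the uniform law on the region under its graph. Finite mixtures are obtained by adding dummy coordinates and taking disjoint unions. This gives (T1) in all cases.

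In case (i), (T2) is clear, and (T3) holds with $\omega=\min(r,1)^d$.

In case (iii), each patch has a subanalytic density with respect to Hausdorff measure of its own dimension. At a point $x$, consider the patches of smallest dimension among those with positive density at $x$. The share of each class in their weighted total density is a subanalytic version of $\eta$. Thus (iii) reduces to (ii).

It remains to verify (T3) in case (ii). For one patch and any $x\in\mathbb R^d$, put
$$Q_{x,r}=\{t\in Q:\|\varphi(t)-x\|\le r\}.$$
There is $r_0>0$ such that this set is convex for all $x$ and all $r\le r_0$. Indeed, any two of its points are within distance $Cr$. Along the segment between them, the Hessian of $\|\varphi-x\|^2$ is $2(\nabla\varphi)^{\mathsf T}\nabla\varphi+O(r)$, which is positive definite.

For every convex body $Q'\subset\mathbb R^e$,
$$\int_{Q'}|f|^a\asymp\operatorname{vol}(Q')\max_{Q'}|f|^a,$$
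with constants depending only on $e$, $a$ and the degree of $f$. To see this, put $Q'$ in John position and use compactness of the unit sphere in the space of polynomials of that degree. Moreover, $\operatorname{vol}(Q')$ is comparable to the largest volume of a simplex in $Q'$.

For $Q'=Q_{x,r}$, both this simplex volume and the maximum of $|f|^a$ are subanalytic in $(x,r)$. If $Q_{x,r}$ has empty interior, its mass and its simplex volume are both zero. For $e=0$ the mass is simply an indicator. Summing over the patches proves (T3) for $r\le r_0$.

For $r>r_0$, compactness of the support bounds the mass of every ball centered in it from below, so we may take $\omega=1$. ∎
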